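\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Blind Audio Source Separation from Phase Cancellation:\\ Identifiability without Sparsity and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
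A single microphone records a sum of audio sources whose spectrograms have low rank. The known recovery guarantees, such as the one for minimum-volume nonnegative matrix factorization (NMF), require sparse factors and treat the cancellation between sources as absent or small. In this paper, we show that cancellation itself identifies the sources. For independent sources with uniform phases and finite moments, we prove a single-channel counterpart of the identifiability theorem of independent component analysis: under a generic rank condition, positive source spectrograms are determined by the law of the mixture if and only if at most one source is Gaussian. No sparsity is needed, and a source may have any rank. When at most one source has zero kurtosis, we give a polynomial-time algorithm that works from one recording with $F$ frequency bins and $N$ frames. It finds the number of sources and their ranks. It estimates their spectra at the rate $N^{-1/2}$, even for fixed $F$, and their spectrograms at the rate $N^{-1/2}+F^{-1/2}$. Both rates are optimal. In contrast, for the Gaussian sources that underlie Itakura-Saito NMF and for fixed $F$, no estimator of the spectra has a worst-case rate better than $(\log N)^{-2}$, even with separable activations.
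\end{abstract}

\begin{IEEEkeywords}
blind audio source separation, nonnegative matrix factorization, identifiability, phase cancellation, cumulants, model order selection, minimax rates
\end{IEEEkeywords}

\section{Introduction}

Single-channel blind audio source separation asks for $K$ signals given only their sum, without training data. The problem is usually moved to the time-frequency plane. The short time Fourier transform turns the recording into a matrix $X\in\mathbb{C}^{F\times N}$, with one row per frequency bin and one column per frame. By linearity $X=S_1+\dots+S_K$, where $S_k$ is the transform of source $k$. There are $K$ unknowns for each observed coefficient. The problem is nevertheless approachable because a source repeats a few spectral patterns, so that its spectrogram has low rank.

Two obstacles remain. A low-rank matrix can be split into low-rank terms in many ways. Moreover, magnitudes do not add: sources that share a bin reinforce or cancel each other according to their phases. We will see that the second obstacle removes the first.

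Throughout, $V=|X|$ is the amplitude spectrogram and $P=V^{.2}$ is the power spectrogram, where $A^{.s}$ denotes the entrywise power. Brackets $\av{a_n}=N^{-1}\sum_n a_n$ denote an average over the frames. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $A^+$ for the pseudoinverse, $E_{ij}$ for the matrix units, $e$ for the all-one vector, and $\sym A=(A+A^T)/2$.

\subsection{Mixing assumptions}

\begin{definition}\label{def:model}
A \emph{model} with $K$ sources consists of nonzero matrices $M_k\in\R_+^{F\times N}$, the source spectrograms, and of mutually independent random arrays $Z_k\in\mathbb{C}^{F\times N}$. The mixture is
\begin{equation}\label{eq:model}
X_{fn}=\sum_{k=1}^K\sqrt{M_k(f,n)}\;Z_k(f,n).
\end{equation}
All entries of $Z_k$ have the same law $\mu_k$. This law is invariant under rotations of $\mathbb{C}$, has finite moments of all orders, and satisfies $\int|z|^2d\mu_k=1$. With $r_k=\rank M_k$ and $M=\sum_kM_k$, we require
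\begin{equation}\label{eq:rank}
\rank M=R:=r_1+\dots+r_K.
\end{equation}
Source $k$ is \emph{Gaussian} if $\mu_k$ is Gaussian. Its \emph{kurtosis} is $\kappa_k=\int|z|^4d\mu_k-2$.
\end{definition}

The number $K$, the ranks $r_k$, the matrices $M_k$ and the laws $\mu_k$ are unknown. The entries of one array $Z_k$ may be dependent. Condition~\eqref{eq:rank} is the full-rank assumption that is customary for NMF.

Two cases are classical. If $r_k=1$ and $\mu_k$ is uniform on the unit circle, then $|S_k|$ is exactly a nonnegative rank-one matrix and $\kappa_k=-1$. This is the source model of~\cite{LGA}, completed with uniform phases. If all sources are Gaussian with independent entries, then~\eqref{eq:model} is the model behind Itakura-Saito NMF~\cite{FBD}. As in these works, we model the time-frequency coefficients directly and ignore the linear constraints caused by overlapping windows.

\subsection{NMF for audio source separation and its guarantees}

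NMF approximates the spectrogram by a product $WH$ of a nonnegative dictionary $W$ and nonnegative activations $H$. Building on~\cite{HSS,FHS}, Leplat, Gillis and Ang~\cite{LGA} proved that the dictionary of minimum volume is the true one when $V=WH$ has rank $K$ and $H$ is sufficiently scattered. This condition forces many entries of $H$ to vanish. Their analysis postulates $V=\sum_k|S_k|$, which holds only if the sources present in a bin have equal phases. They leave the grouping of rank-one factors into sources to a later stage, and they ask for guarantees under noise, for provable model order selection, and for faster algorithms.

Barbarino, Gillis and Saha~\cite{BGS} have since shown that minimum-volume NMF is stable under an expanded scattering condition, for small perturbations of each column. Cancellation is not such a perturbation: where two comparable sources overlap, it is as large as the signal. Model order selection has been approached with dedicated penalties~\cite{TF,HG}.

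The failure of additivity is well known in audio processing. Parry and Essa~\cite{PE} and Hoffman~\cite{Hof} derived fitting criteria from random phases. Complex NMF~\cite{Kam} and complex ISNMF~\cite{MV} estimate the phases together with the factors, while stable laws restore additivity in distribution~\cite{LB}. To our knowledge, none of these works proves that the sources are recovered.

In independent component analysis (ICA), identifiability holds when at most one source is Gaussian. Comon~\cite{Com} derived this from the Darmois-Skitovich theorem; see~\cite{Car,The} for multidimensional sources and~\cite{WS} for overcomplete mixtures. In ICA, and in its combination with NMF~\cite{Kit}, several sensors observe the same random variables. In~\eqref{eq:model}, each variable $Z_k(f,n)$ enters one observation only, so these results do not apply. Single-channel ICA~\cite{DJ} needs sources with essentially disjoint spectra.

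\subsection{Contribution and outline of the paper}

In Section~\ref{sec:id}, we prove that the rule ``at most one Gaussian source'' also holds for a single microphone (Theorem~\ref{th:id}). The result covers sources of any rank, so it also determines which factors belong to the same source. For rank-one sources, a generic dictionary with $F\ge K+1$ rows suffices for \emph{every} activation matrix of rank $K$, and this bound on $F$ is sharp.

In Section~\ref{sec:algo}, we give a non-iterative algorithm that recovers the source spectrograms, their number and their ranks from one recording (Theorem~\ref{th:algo}). It tolerates Gaussian background noise with an unknown low-rank spectrogram, and this noise need not be small. In Section~\ref{sec:lower}, we show that its rates are optimal, and that Gaussian sources require exponentially longer recordings (Theorem~\ref{th:lower}).

The questions of~\cite{LGA} are thus addressed with a new estimator; we give no guarantee for the minimum-volume estimator itself. The paper is theoretical and reports no experiments.

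\section{Identifiability from cancellation}\label{sec:id}

Section~\ref{sec:geo} describes the possible splittings of $M$ and the information carried by cancellation. Section~\ref{sec:main} shows that this information selects one splitting.

\subsection{Geometry and the cumulant spectrograms}\label{sec:geo}

Take rank factorizations $M_k=W_kH_k$ and stack them, so that $M=WH$ with inner dimension $R$. Let $M=UG$ be any rank factorization, with rows $u_f^T$ of $U$ and columns $g_n$ of $G$. By~\eqref{eq:rank}, $U=WT^{-1}$ and $G=TH$ for an invertible matrix $T$. Let $D_k$ be the projector onto the $r_k$ coordinates of source $k$, and put $\Pi_k=TD_kT^{-1}$. Then
\begin{equation}\label{eq:proj}
M_k=U\Pi_kG,\qquad \Pi_k\Pi_l=\delta_{kl}\Pi_k,\qquad \textstyle\sum_k\Pi_k=I,
\end{equation}
and the first equation determines $\Pi_k$ from $M_k$. Separating the sources amounts to finding these oblique projectors. The mean spectrogram $\E P=M$ restricts them only through nonnegativity, which is why NMF needs zeros.

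The fluctuations of $P$ contain more. For two tones with powers $a,b$ and a uniform phase difference $\theta$, we have $P=a+b+2\sqrt{ab}\cos\theta$. Its mean is $a+b$ and its variance is $2ab$. In general, expanding $|X_{fn}|^4$ and using independence and rotation invariance gives
\begin{equation}\label{eq:Q}
Q:=\E P^{.2}-2M^{.2}=\sum_k\kappa_kM_k^{.2}.
\end{equation}
By~\eqref{eq:proj}, this can be written with a linear map $\Phi$ on the symmetric $R\times R$ matrices:
\begin{equation}\label{eq:Phi}
Q_{fn}=u_f^T\,\Phi(g_ng_n^T)\,u_f,\qquad \Phi(B)=\sum_k\kappa_k\Pi_kB\Pi_k^T.
\end{equation}

Call two models \emph{equivalent} if each entry $V_{fn}$ has the same law in both. Primes will refer to the second model. Let $c_{jk}$ be the cumulant of order $2j$ of $\operatorname{Re}z$ under $\mu_k$. Since $X_{fn}$ is rotation invariant, the law of $V_{fn}$ determines that of $\operatorname{Re}X_{fn}$. Cumulants are additive and homogeneous, so equivalent models satisfy
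\begin{equation}\label{eq:cum}
\sum_{k=1}^Kc_{jk}M_k^{.j}=\sum_{l=1}^{K'}c'_{jl}(M'_l)^{.j}\qquad\text{for all }j\ge1.
\end{equation}
The case $j=1$ gives $M=M'$.

\subsection{Non-Gaussianity and identifiability}\label{sec:main}

A source is \emph{decomposable} if the frames can be split into two sets such that the two corresponding submatrices of $M_k$ are nonzero and their column spaces meet only at $0$. Such a source is equivalent to two sources that never play together. Repeated splitting turns any model into an equivalent one with indecomposable sources.

A positive matrix $A$ is \emph{multiplicatively generic} if $\prod_{f,i}A_{fi}^{m_{fi}}\neq1$ for every nonzero integer array $m$ with $|m_{fi}|\le2$. This excludes finitely many hypersurfaces.

\begin{theorem}\label{th:id}
Consider two equivalent models, and assume one of the following.
\begin{enumerate}
\item[(a)] $\rank(M^{.2})=R(R+1)/2$.
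\item[(b)] The tensors $u_f^{\otimes3}$ span the symmetric tensors of order three on $\R^R$, and the non-Gaussian sources of both models are indecomposable.
\item[(c)] All sources of both models have rank one, $M_k=W(:,k)H(k,:)$ with $W,H\ge0$, and some $K+1$ rows of $W$ form a multiplicatively generic matrix.
\end{enumerate}
Then every non-Gaussian source of the first model has the same spectrogram as a non-Gaussian source of the second. If each model has at most one Gaussian source, then $K'=K$ and $M'_k=M_k$ for all $k$, up to a permutation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

Since $M_{fn}^2=\tr(u_fu_f^Tg_ng_n^T)$, condition~(a) says that each of the families $(u_fu_f^T)_f$ and $(g_ng_n^T)_n$ spans the symmetric matrices. The tensor powers of the vectors in an open set span the symmetric tensors, so the relevant minors are nonzero polynomials. Hence~(a) holds for almost all nonnegative factors when $\min(F,N)\ge R(R+1)/2$. For the $513\times647$ piano spectrogram in~\cite{LGA}, this dimension count allows $R\le31$.

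Likewise, the spanning condition in~(b) holds for almost all dictionaries when $F\ge R(R+1)(R+2)/6$. Neither it nor the condition in~(c) involves the activations. All sources may therefore be active in every bin of every frame. The next result shows what cannot be relaxed.

\begin{proposition}\label{prop:sharp}
(i) If two Gaussian sources have positive spectrograms, there is a continuum of equivalent models with the same ranks and different spectrograms.

(ii) In Theorem~\ref{th:id}(c), $K+1$ cannot be replaced by $K$ when $K\ge2$.
\end{proposition}
\begin{proof}
(i) Let $k,l$ be these sources and let $J\in\R^{r_k\times r_l}$ be nonzero. Replace $M_k$ by $W_k(H_k-tJH_l)$ and $M_l$ by $(W_l+tW_kJ)H_l$. Both remain positive for small $t$. Their ranks and their sum are unchanged, and the law of $X_{fn}$ depends on them only through their sum.

(ii) Let $F=K$, let $W$ be positive and invertible, and let $H$ have rank $K$ and one nonzero entry per column. Give all sources the same law. The factorizations $(W,H)$ and $(I,WH)$ both have exactly one active source at each $(f,n)$, so they define equivalent models. Their source spectrograms differ.
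\end{proof}

Condition~(a) is symmetric in the two models. Hence, among models with $K$ sources, positive spectrograms that satisfy~(a) are identifiable \emph{if and only if} at most one source is Gaussian.

\section{Algorithm for separation from one recording}\label{sec:algo}

Theorem~\ref{th:id} concerns laws, whereas a recording provides one sample of each $V_{fn}$ and each new frame brings $R$ new unknowns. We first extract the projectors from $\Phi$. We then estimate $\Phi$ from averages over the frames, without having to estimate any single frame accurately.

\subsection{A closed form for the projectors}

Viewing fourth cumulants as an operator on matrices goes back to Cardoso and Souloumiac~\cite{CS}. Diagonalizing a random combination is the idea of Jennrich's algorithm~\cite{Har}, and it is also used to split matrix algebras~\cite{KDP}. The next identity produces such a combination for blocks of unknown sizes.

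\begin{lemma}\label{lem:formula}
Let $\Phi(B)=\sum_ka_k\Pi_kB\Pi_k^T$ for symmetric $B$, with $a_k\in\R$ and $\Pi_k$ as in~\eqref{eq:proj}. Define a linear map $\Psi$ on $\R^{R\times R}$ by $\Psi(xy^T)z=\Phi(xz^T+zx^T)y$, and let
\[
\Lambda_\Phi(C)=\Psi(\Psi(C))+\Psi(I)\Psi(C)-\sum_{i,j}\Psi(E_{ij})\,C\,\Psi(E_{ji}).
\]
Then $\Lambda_\Phi(C)=2\sum_ka_k^2(r_k+1)\tr(\Pi_kC)\,\Pi_k$ for all $C\in\R^{R\times R}$.
\end{lemma}
\begin{proof}
Put $t_k=\tr(\Pi_kC)$ and $C_k=\Pi_kC\Pi_k$. The definition gives $\Psi(C)=\sum_ka_k(t_k\Pi_k+C_k)$ for $C=xy^T$, hence for all $C$. Therefore
\[
\Psi(\Psi(C))=\sum_ka_k^2\big((r_k+2)t_k\Pi_k+C_k\big),\qquad
\Psi(I)\Psi(C)=\sum_ka_k^2(r_k+1)(t_k\Pi_k+C_k).
\]
Expand the last term of $\Lambda_\Phi(C)$ with the identities
\[
\sum_{i,j}\tr(\Pi_kE_{ij})\tr(\Pi_lE_{ji})=\delta_{kl}r_k,\qquad
\sum_{i,j}\tr(\Pi_kE_{ij})E_{ji}=\Pi_k,\qquad
\sum_{i,j}E_{ij}YE_{ji}=\tr(Y)I.
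\]
The terms with $k\ne l$ vanish, and the sum equals $\sum_ka_k^2\big((r_k+2)C_k+t_k\Pi_k\big)$. After subtraction, the matrices $C_k$ cancel.
\end{proof}

The definition of $\Lambda_\Phi$ makes sense for any linear map $\Phi$ on the symmetric matrices, and it is quadratic in $\Phi$. We can therefore apply it to an estimate.

\subsection{Moments from one spectrogram}

An array is \emph{$q$-dependent} if the families of entries indexed by any two sets at $\ell_\infty$-distance larger than $q$ are independent. This allows dependence between neighbouring bins and frames. Let $w_f^T$ be the rows of $W$ and $h_n$ the columns of $H$.

\begin{definition}\label{def:reg}
Let $0<\gamma\le1/2$. Let $\cF_1,\dots,\cF_4$ be sets of frequency bins at mutual distance larger than $2q$, where $0\le q\le1/\gamma$. A model is \emph{$\gamma$-regular} if the following hold for some rank factorizations $M_k=W_kH_k$ and all symmetric matrices $B$.
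\begin{enumerate}
\item[(R1)] $\|w_f\|$, $\|h_n\|$ and $\int|z|^8d\mu_k$ are at most $1/\gamma$, and each $Z_k$ is $q$-dependent.
\item[(R2)] $\av{h_nh_n^T}\succeq\gamma I$, $\;F^{-1}\sum_{f\in\cF_a}w_fw_f^T\succeq\gamma I$ for each $a$, and $F^{-1}\sum_f(w_f^TBw_f)^2\ge\gamma\|B\|_{\rm F}^2$.
\item[(R3)] One of two variants holds:
\begin{enumerate}
\item[(I)] $\av{(h_n^TBh_n)^2}\ge\gamma\|B\|_{\rm F}^2$, and $|\kappa_k|\ge\gamma$ for all $k$ with at most one exception;
\item[(II)] $r_k=1$ and $|\kappa_k|\ge\gamma$ for all $k$, and $H\ge0$.
\end{enumerate}
\end{enumerate}
\end{definition}

Variant~(I), together with (R2), is a quantitative form of condition~(a). Its exceptional source can be Gaussian background noise. Variant~(II) contains the source model of~\cite{LGA}, and asks only that the activations be bounded and have full rank. If $q=0$, one may take for the $\cF_a$ the residue classes modulo $4$.

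We use the four sets as independent views of a frame, as in the multi-view method of moments~\cite{AHK}. Every bin $f$ is within distance $q$ of at most one of them. We fix two distinct indices $a(f),b(f)$ of sets at distance larger than $q$ from $f$.

Suppose that each view gives an unbiased linear estimate $y_{an}$ of $g_n$. Put
\begin{equation}\label{eq:GD}
\cG(B)=\av{(g_n^TBg_n)\,g_ng_n^T},\qquad \cD=\Phi\circ\cG.
\end{equation}
By~\eqref{eq:Q} and~\eqref{eq:Phi}, the mean of $\av{P_{fn}^2\,y_{a(f)n}^TBy_{b(f)n}}$ is then
\begin{equation}\label{eq:reg}
\av{(2M_{fn}^2+Q_{fn})\,g_n^TBg_n}=u_f^T\big(2\cG(B)+\cD(B)\big)u_f.
\end{equation}
Thus $\cD$ can be found by linear regression over the frequencies.

\subsection{The algorithm and its guarantee}

Algorithm~\ref{alg} collects these steps. In it, $[\,\cdot\,]_R$ is a best approximation of rank $R$, and the linear maps $\hat\cG,\hat\cD$ are evaluated on a basis of the symmetric matrices.

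\begin{algorithm}[ht]
\caption{Separation from cancellation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The power spectrogram $P$, the sets $\cF_a$, the range $q$, and the variant (I) or (II).
\ENSURE The number of sources, their ranks, and estimates $\hat M_k$.
\STATE Set $\tau=N^{-1/4}$, $x_{an}=F^{-1/2}P(\cF_a,n)$, and $\hat\Sigma_{ab}=\av{x_{an}x_{bn}^T}$ for $a\ne b$.
\STATE Let $R$ be the number of singular values of $\hat\Sigma_{12}$ above $\tau$. Let the rows of $L_1$ be the corresponding left singular vectors.
\STATE For $a=2,3,4$, choose $b\notin\{1,a\}$ and set $L_a=L_1\hat\Sigma_{1b}[\hat\Sigma_{ab}]_R^+$. Set $y_{an}=L_ax_{an}$ for all $a$.
\STATE Let $\hat U$ have the rows $\hat u_f^T$, where $\hat u_f=\av{y_{1n}y_{2n}^T}^{-1}\av{P_{fn}\,y_{a(f)n}}$.
\STATE Set $\hat\cG(B)=\av{(y_{3n}^TBy_{4n})\sym(y_{1n}y_{2n}^T)}$.
\STATE Set $\hat\cD(B)=-2\hat\cG(B)+\argmin_{Y=Y^T}\sum_f\big(\hat u_f^TY\hat u_f-\av{P_{fn}^2\,y_{a(f)n}^TBy_{b(f)n}}\big)^2$.
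\STATE Draw $C\in\R^{R\times R}$ with independent standard normal entries.
\STATE In variant (I), set $\hat A=\Lambda_{\hat\cD\circ\hat\cG^{-1}}(C)$. In variant (II), set $\hat A=\hat\cD(\sym C)\,\hat\cD(I)^{-1}$.
\STATE Link the eigenvalues of $\hat A$ that are at distance at most $\tau$. Each connected group is one source. Its rank is that of the spectral projector $\hat\Pi_k$ of the group.
\STATE Set $\hat M_k(f,n)=\max\big(0,\hat u_f^T\hat\Pi_ky_{2n}\big)$.
\end{algorithmic}
\end{algorithm}

The signals are reconstructed by Wiener filtering, $\hat S_k=(\hat M_k/\sum_l\hat M_l)\odot X$. Operations are entrywise, and $0/0$ is read as $1/K$. We compare this with the oracle filter $S_k^{\rm or}=(M_k/M)\odot X$, which knows all source spectrograms.

\begin{theorem}\label{th:algo}
There is an absolute constant $C_0$ with the following property. Consider a $\gamma$-regular model, let $0<\eta\le1/2$, and put $\Theta=(R/(\gamma\eta))^{C_0}$. If $N\ge\Theta$, then with probability at least $1-\eta$, Algorithm~\ref{alg} finds $K$ and $r_1,\dots,r_K$, and after a permutation, for all $k$,
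\begin{align}
\angle\big(\range(\hat U\hat\Pi_k),\range(M_k)\big)&\le\Theta N^{-1/2},\label{eq:b1}\\
(FN)^{-1/2}\|\hat M_k-M_k\|_{\rm F}&\le\Theta\,(N^{-1/2}+F^{-1/2}),\label{eq:b2}\\
(FN)^{-1}\|\hat S_k-S_k^{\rm or}\|_{\rm F}^2&\le\Theta\,(N^{-1/2}+F^{-1/2}).\label{eq:b3}
\end{align}
Here $\angle$ is the largest principal angle.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:algo}.
\end{proof}

For a rank-one source, \eqref{eq:b1} bounds the error on its spectrum $W(:,k)$ up to scaling. It tends to zero for fixed $F$, although the cancellation noise in each frame does not decrease.

Regularity implies $R(R+1)/2\le F$. Counting singular value and eigenvalue decompositions at cubic cost, the algorithm therefore takes $\mathcal{O}(F^2N+F^3)$ operations. It needs no initialization, no penalty weight and no knowledge of the laws $\mu_k$.

\section{Lower bounds}\label{sec:lower}

We now show that the rates~\eqref{eq:b1} and~\eqref{eq:b2} cannot be improved, and that sparse activations do not restore the rate~\eqref{eq:b1} for Gaussian sources. In this section the entries of each $Z_k$ are independent, and the $\cF_a$ are the residue classes modulo $4$. Estimators may use the complex matrix $X$ and may know $K$ and the laws $\mu_k$.

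\begin{theorem}\label{th:lower}
There are absolute constants $c,\gamma_0,N_0>0$ such that the following hold for $F\ge16$, $N\ge N_0$ and every estimator.
\begin{enumerate}
\item[(i)] On some $\gamma_0$-regular model, the angular error on a spectrum is at least $cN^{-1/2}$ with probability at least $1/3$. On some $\gamma_0$-regular model, the error in~\eqref{eq:b2} is at least $c(N^{-1/2}+F^{-1/2})$ with probability at least $1/3$.
\item[(ii)] There is a model with two Gaussian rank-one sources on which, with probability at least $1/3$, the larger of the two angular errors on the spectra is at least
\[
\frac{c}{(\log N)^{3/2}\sqrt{F+\log N}}
\]
for both permutations. This model satisfies all conditions of $\gamma_0$-regularity, in both variants, except those on the kurtoses. Moreover, each source is alone in at least $N/5$ frames.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
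\end{proof}

The activations in~(ii) are separable, which is the strongest form of the sufficiently scattered condition. Yet for fixed $F$, a small worst-case error $\epsilon$ requires $\exp(\Omega(\epsilon^{-1/2}))$ frames. This applies to minimum-volume $\beta$-NMF with any parameters. If the same spectrograms carry unit-modulus variables $Z_k(f,n)$ instead of Gaussian ones, $\mathcal{O}(\epsilon^{-2})$ frames suffice by Theorem~\ref{th:algo}.

\section{Conclusion and Perspectives}

We have shown that the cancellation between overlapping sources carries the information that a factorization of the mean spectrogram lacks. Under a generic rank condition, one microphone identifies sources of arbitrary ranks when at most one of them is Gaussian. Under a kurtosis condition, an explicit algorithm attains the optimal rates and approaches the oracle Wiener filter.

Our conditions ask the sources to overlap, while the minimum-volume criterion asks them to be often silent. The two approaches are thus complementary. Several questions remain open.
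\begin{itemize}
\item Can one estimator use both sparsity and cancellation, and cover the case where~\eqref{eq:rank} fails?
\item Theorem~\ref{th:id} allows several non-Gaussian sources with zero kurtosis. Can their spectra be estimated at the rate $N^{-1/2}$ under condition~(a) for fixed $F$?
\item We assumed that a source has the same normalized law in all bins and, in Theorem~\ref{th:algo}, a finite range of dependence. How well do recordings satisfy this, and how many frames are needed in practice?
\end{itemize}

\appendix

\subsection{Proof of Theorem~\ref{th:id}}\label{app:id}

The idea is to prove linear independence at a small exponent and to transfer it to the large exponents $j$ in~\eqref{eq:cum}. We need three lemmas.

\begin{lemma}\label{lem:marc}
If source $k$ is not Gaussian, then $c_{jk}\ne0$ for infinitely many $j$.
\end{lemma}
\begin{proof}
Let $Y=\operatorname{Re}z$ with $z\sim\mu_k$; its law is symmetric. If only finitely many cumulants of $Y$ are nonzero, its moments are the derivatives at $0$ of an entire function $\exp(p)$, with $p$ a polynomial. Monotone convergence gives $\E\cosh(tY)<\infty$ for all real $t$. Hence the characteristic function of $Y$ is $\exp(p(it))$. By Marcinkiewicz's theorem~\cite{Mar}, a characteristic function of this form has $\deg p\le2$. So $Y$ is Gaussian, and by rotation invariance so is $\mu_k$.
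\end{proof}

\begin{lemma}\label{lem:powers}
For a nonnegative matrix $A$, the function $s\mapsto\rank(A^{.s})$ on $(0,\infty)$ takes its maximal value at all but finitely many points.
\end{lemma}
\begin{proof}
Every minor of $A^{.s}$ is a finite sum $\sum_ia_ib_i^s$ with real $a_i$ and distinct $b_i>0$. By Rolle's theorem and induction, such a sum has finitely many real zeros unless all $a_i$ vanish.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $W$ be as in Theorem~\ref{th:id}(c) and let $v\ge0$ be nonzero. If $\rank([W,v]^{.s})\le K$ for all $s>0$, then $v$ is a multiple of a column of $W$.
\end{lemma}
\begin{proof}
The case $K=1$ is clear. For $K=2$, the exponent $s=1$ gives $v=aW(:,1)+bW(:,2)$. The ratio $W_{f1}/W_{f2}$ takes three distinct values. By Vandermonde's determinant, $W(:,1)^{.2}$, $W(:,1)\odot W(:,2)$ and $W(:,2)^{.2}$ are therefore independent, and the exponent $s=2$ gives $ab=0$.

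Let $K\ge3$, and consider the $K+1$ generic rows. A $K\times K$ minor of $W^{.s}$ on these rows is a sum of distinct exponentials, so it is nonzero for some $s$. For this $s$, the vector $v^{.s}$ lies in $\range(W^{.s})$ and is determined by its entries on these rows. We may thus assume $F=K+1$.

Let $\mathcal{P}_f$ be the set of $(K+1)\times K$ arrays whose row $f$ is zero and whose other rows form a permutation matrix. For an integer array $m$, write $W^m=\prod_{f,i}W_{fi}^{m_{fi}}$. Then
\[
0=\det\big([W,v]^{.s}\big)=\sum_f\sum_{\pi\in\mathcal{P}_f}\pm(v_fW^\pi)^s\qquad\text{for all }s>0.
\]
Fix $f$ with $v_f>0$. The $K!$ numbers $v_fW^\pi$ with $\pi\in\mathcal{P}_f$ are distinct. For the sum to vanish, each must equal $v_{f'}W^\sigma$ for some $f'\ne f$ and $\sigma\in\mathcal{P}_{f'}$. We then say that $f'$ \emph{serves} $\pi$.

In that case $W^{\sigma-\pi}=v_f/v_{f'}$. By genericity, the array $d=\sigma-\pi$ depends only on $f'$. Its row $f'$ contains one entry $-1$, say in column $i(f')$. Every $\pi$ served by $f'$ equals $1$ wherever $d$ is negative, so it belongs to
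\[
\mathcal{B}_{f'}=\{\pi\in\mathcal{P}_f:\pi_{f',i(f')}=1\}.
\]
This set has $(K-1)!$ elements. There are $K$ rows $f'$ and $K!$ arrays to serve. Hence each $f'$ serves all of $\mathcal{B}_{f'}$, and these sets are disjoint. Disjointness forces $i(f')$ to be the same column $i$ for all $f'$.

Since $K\ge3$, the only position where all members of $\mathcal{B}_{f'}$ equal $1$ is $(f',i)$. It is therefore the only negative entry of $d$. The columns of $d$ sum to zero and its row $f$ contains a $1$, so $d=E_{fi}-E_{f'i}$. Thus $v_f/v_{f'}=W_{fi}/W_{f'i}$ for all $f'\ne f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
As $M=M'$, both models have the form~\eqref{eq:proj} with the same $U$ and $G$. Two proportional nonzero projectors are equal, so
\begin{equation}\label{eq:scale}
M'_l=tM_k\quad\text{implies}\quad t=1.
\end{equation}
Fix a non-Gaussian source $k$. In each case we find $l$ and $j\ge2$ with $M'_l=M_k$ and $c'_{jl}\ne0$, which proves the first assertion.

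\emph{Case (a).} Suppose that $\sum_ia_iM_i^{.2}=\sum_lb_l(M'_l)^{.2}$. Both $(u_fu_f^T)_f$ and $(g_ng_n^T)_n$ span the symmetric matrices. Hence $\sum_ia_i\Pi_iB\Pi_i^T$ and $\sum_lb_l\Pi'_lB(\Pi'_l)^T$ define the same map $\Phi(B)$. By Lemma~\ref{lem:formula}, the range of $\Lambda_\Phi$ is
\[
\spn\{\Pi_i:a_i\ne0\}=\spn\{\Pi'_l:b_l\ne0\}.
\]
Each of these two spanning sets is the set of minimal nonzero idempotents of this algebra, so they coincide.

It follows that the distinct matrices among the $M_i$ and $M'_l$ have linearly independent entrywise squares. Indeed, a relation between them can be written as above with $b_l=0$ whenever $M'_l$ is one of the $M_i$, and then both sets must be empty.

Apply Lemma~\ref{lem:powers} to the matrix whose columns are these distinct matrices, vectorized. Their $j$th powers are independent for all large $j$. By Lemma~\ref{lem:marc}, we can choose such a $j\ge2$ with $c_{jk}\ne0$. Then~\eqref{eq:cum} forces $M_k=M'_l$ and $c'_{jl}=c_{jk}$ for some $l$.

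\emph{Case (b).} Put $g_{in}=\Pi_ig_n$ and $g'_{ln}=\Pi'_lg_n$. For fixed $n$, the nonzero vectors of each family are independent. A relation $\sum_ia_i(Ug_{in})^{.3}=\sum_lb_l(Ug'_{ln})^{.3}$ between nonzero terms gives $\sum_ia_ig_{in}^{\otimes3}=\sum_lb_l(g'_{ln})^{\otimes3}$. The slices of this tensor span the space $\spn\{g_{in}g_{in}^T:a_i\ne0\}$. The matrices of rank one in that space are the multiples of these generators. Hence the terms with nonzero coefficients on the two sides define the same lines.

Choose one representative for each line spanned by a nonzero vector $M_i(:,n)$ or $M'_l(:,n)$, among these vectors. As in case~(a), the cubes of the representatives are independent. By Lemma~\ref{lem:powers}, so are their $j$th powers for all large $j$. Fix one $j\ge2$ that works for all $n$ and has $c_{jk}\ne0$.

Column $n$ of~\eqref{eq:cum} now shows the following. If $g_{kn}\ne0$, there are an index $l(n)$ and $t_n>0$ with
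\[
g'_{l(n)n}=t_ng_{kn},\qquad c'_{j,l(n)}t_n^j=c_{jk}.
\]
The column spaces of the $M'_l$ are independent and source $k$ is indecomposable, so $l(n)=l$ does not depend on $n$. Then $t_n=t$ is constant too.

Since $c'_{jl}\ne0$, source $l$ is non-Gaussian and hence indecomposable. The same argument gives one index $k'$ such that $g_{k'n}$ is a nonzero multiple of $g'_{ln}$ whenever $g'_{ln}\ne0$. A frame with $g_{kn}\ne0$ shows that $k'=k$. Thus $g'_{ln}=tg_{kn}$ for all $n$, and~\eqref{eq:scale} gives $M'_l=M_k$.

\emph{Case (c).} Here $K'=R=K$. Write $M'_l=W'(:,l)H'(l,:)$ with nonnegative factors. By Lemma~\ref{lem:powers}, the $j$th entrywise powers of $W,H,W',H'$ have rank $K$ for all large $j$. Comparing column spaces in~\eqref{eq:cum} gives
\[
\spn\{W(:,i)^{.j}:i\in\mathcal{I}\}=\spn\{W'(:,l)^{.j}:l\in\mathcal{J}\},
\]
where $\mathcal{I}=\{i:c_{ji}\ne0\}$ and $\mathcal{J}=\{l:c'_{jl}\ne0\}$. In particular $|\mathcal{I}|=|\mathcal{J}|$. By Lemma~\ref{lem:marc}, some pair $(\mathcal{I},\mathcal{J})$ with $k\in\mathcal{I}$ occurs for infinitely many $j$.

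For $l\in\mathcal{J}$, the matrix $[W,W'(:,l)]^{.s}$ has rank at most $K$ for infinitely many $s$, hence for all $s$ by Lemma~\ref{lem:powers}. By Lemma~\ref{lem:rigid}, $W'(:,l)$ is a multiple of a column $W(:,i)$, and the displayed equality forces $i\in\mathcal{I}$. This defines a bijection from $\mathcal{J}$ to $\mathcal{I}$, because $W'$ has rank $K$.

After permuting and rescaling, $\mathcal{J}=\mathcal{I}$ and $W'(:,i)=W(:,i)$ for $i\in\mathcal{I}$. For one of the exponents $j\ge2$ above, \eqref{eq:cum} gives $c_{jk}H(k,:)^{.j}=c'_{jk}H'(k,:)^{.j}$. So $M'_k$ is a multiple of $M_k$, and~\eqref{eq:scale} applies.

\emph{The second assertion.} Conditions~(a) and~(b) are symmetric in the two models, so their non-Gaussian sources are in bijection. Subtracting these from $M$ leaves either zero or the spectrogram of the Gaussian source of each model. In case~(c), $K'=K$ and at least $K-1$ spectrograms agree, so all of them do.
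\end{proof}

\subsection{Proof of Theorem~\ref{th:algo}}\label{app:algo}

Call a quantity \emph{tame} if its norm is at most $(R/(\gamma\eta))^{C_1}$ for an absolute constant $C_1$. In this proof, $O(\cdot)$ hides tame factors; these do not depend on $F$ or $N$. By taking $C_0$ large, we can make any of the tame multiples of $N^{-1/4}$ below smaller than $1$.

\emph{Step 0: sampling errors.} We drop the index $n$ inside averages. For bins $f_1,\dots,f_4$ at mutual distance larger than $q$, put
\begin{align*}
e_2(f_1,f_2)&=\av{P_{f_1}P_{f_2}-M_{f_1}M_{f_2}},\\
e_3(f_1,f_2,f_3)&=\av{P_{f_1}^2P_{f_2}P_{f_3}-(2M_{f_1}^2+Q_{f_1})M_{f_2}M_{f_3}},\\
e_4(f_1,\dots,f_4)&=\av{P_{f_1}P_{f_2}P_{f_3}P_{f_4}-M_{f_1}M_{f_2}M_{f_3}M_{f_4}},
\end{align*}
where $M_f$ stands for $M_{fn}$. Set these quantities to zero for other tuples.

By~\eqref{eq:Q} and $q$-dependence, each is the average of a centered $q$-dependent sequence. Minkowski's inequality and (R1) show that $\E P_{fn}^4$ is tame. Hence $\E e_3^2$ and $\E e_4^2$ are $O(N^{-1})$. Also $\E e_2^4=O(N^{-2})$: a quadruple of frames contributes only if each of its frames is within distance $q$ of another, and there are $O(N^2)$ such quadruples. By Markov's inequality, with probability at least $1-\eta/4$,
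\[
\varepsilon:=\Big(F^{-2}\sum e_2^4\Big)^{1/4}+\Big(F^{-3}\sum e_3^2\Big)^{1/2}+\Big(F^{-4}\sum e_4^2\Big)^{1/2}=O(N^{-1/2}).
\]
We work on this event. Steps 1 to 3 are deterministic, so reusing the data causes no difficulty.

\emph{Step 1: common coordinates for the views.} Let $A_a=F^{-1/2}W(\cF_a,:)$ and $\Gamma=\av{hh^T}$. Then $\|\hat\Sigma_{ab}-A_a\Gamma A_b^T\|\le\varepsilon$. By (R2), $A_a\Gamma A_b^T$ has rank $R$ and its $R$th singular value is at least $\gamma^2$. Since $\varepsilon<\tau<\gamma^2-\varepsilon$, the algorithm finds $R$.

Put $T=L_1A_1$, which is tame. The matrix $T\Gamma A_2^T$ is within $\varepsilon$ of $L_1\hat\Sigma_{12}$, so its $R$th singular value is at least $\gamma^2-2\varepsilon$. Hence $T^{-1}$ is tame. Use this $T$ to define $U$, $G$, $\Pi_k$, $\Phi$, $\cG$ and $\cD$. The bounds of Definition~\ref{def:reg} then hold for $u_f$ and $g_n$, up to tame factors.

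The matrix $[\hat\Sigma_{ab}]_R$ is within $2\varepsilon$ of $A_a\Gamma A_b^T$. Matrices of equal rank satisfy $\|Y_1^+-Y_2^+\|\le3\|Y_1^+\|\|Y_2^+\|\|Y_1-Y_2\|$; see~\cite{Wed}. Since $(A_a\Gamma A_b^T)^+=(A_b^T)^+\Gamma^{-1}A_a^+$, we obtain
\begin{equation}\label{eq:L}
L_a=TA_a^++O(\varepsilon)\quad(a=2,3,4),\qquad L_aA_a=T+O(\varepsilon)\quad(a=1,\dots,4).
\end{equation}
In particular, all $L_a$ are tame.

\emph{Step 2: the factor $U$.} By~\eqref{eq:L}, $\av{y_1y_2^T}=T\Gamma T^T+O(\varepsilon)$. With $a=a(f)$, we also have
\[
\av{P_fy_a}=L_aA_a\Gamma w_f+L_ad_f,\qquad\|d_f\|^2\le F^{-1}\sum_{f'}e_2(f,f')^2.
\]
As $T\Gamma w_f=T\Gamma T^Tu_f$, this gives $\|\hat u_f-u_f\|=O(\varepsilon+\|d_f\|)$. Jensen's inequality gives $F^{-1}\sum_f\|d_f\|^4\le\varepsilon^4$. Therefore
\begin{equation}\label{eq:U}
F^{-1}\sum_f\|\hat u_f-u_f\|^2=O(\varepsilon^2),\qquad F^{-1}\sum_f\|\hat u_f\hat u_f^T-u_fu_f^T\|_{\rm F}^2=O(\varepsilon^2).
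\end{equation}

\emph{Step 3: the maps $\cG$ and $\cD$.} The tensor $\av{x_1\otimes\dots\otimes x_4}$ is within $\varepsilon$ of $\av{A_1h\otimes\dots\otimes A_4h}$ in Frobenius norm. Applying $L_1\otimes\dots\otimes L_4$ and using~\eqref{eq:L} gives $\hat\cG=\cG+O(\varepsilon)$.

Let $B$ be symmetric with $\|B\|_{\rm F}\le1$. In the same way, $\av{P_f^2\,y_{a(f)}^TBy_{b(f)}}$ differs from the quantity~\eqref{eq:reg} by
\[
O\Big(\varepsilon+\Big(F^{-2}\sum_{f',f''}e_3(f,f',f'')^2\Big)^{1/2}\Big).
\]
The root mean square of these errors over $f$ is $O(\varepsilon)$. By (R2), the map $Y\mapsto F^{-1/2}(u_f^TYu_f)_f$ is injective on the symmetric matrices and has a tame pseudoinverse. By~\eqref{eq:U}, replacing $u_f$ by $\hat u_f$ changes this map by $O(\varepsilon)$. The least squares solution in the algorithm is thus $2\cG(B)+\cD(B)+O(\varepsilon)$. Hence $\hat\cD=\cD+O(\varepsilon)$.

\emph{Step 4: separation of the eigenvalues.} We claim that, whenever $C$ is tame,
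\begin{equation}\label{eq:A}
\hat A=A+O(\varepsilon),\qquad A=\sum_k\lambda_k\Pi_k,\qquad\lambda_k=\tr(Y_kC),
\end{equation}
where the $Y_k$ do not depend on $C$ and $\|Y_k-Y_l\|_{\rm F}^{-1}$ is tame for $k\ne l$.

In variant~(I), $\tr(B\cG(B))=\av{(g^TBg)^2}$, so $\cG^{-1}$ is tame and $\hat\cD\circ\hat\cG^{-1}=\Phi+O(\varepsilon)$. Lemma~\ref{lem:formula} gives~\eqref{eq:A} with $Y_k=2\kappa_k^2(r_k+1)\Pi_k$. Of two distinct indices $k,l$, one, say $k$, has $|\kappa_k|\ge\gamma$. Then $\tr(\Pi_k(Y_k-Y_l))\ge4\gamma^2$, and $\Pi_k$ is tame. This proves the claim.

In variant~(II), let $\alpha_k=\av{H_{kn}^2\|g_n\|^2}^{1/2}$ and $\xi_{kn}=H_{kn}/\alpha_k\ge0$. Both $\alpha_k$ and $1/\alpha_k$ are tame, because $\|g_n\|\ge H_{kn}/\|T^{-1}\|$ and $\av{H_{kn}^4}\ge\gamma^2$. From~\eqref{eq:GD},
\[
\cD(B)=T\diag\big(\kappa_k\av{H_{kn}^2\,g_n^TBg_n}\big)T^T.
\]
So $\cD(I)^{-1}$ is tame, and~\eqref{eq:A} holds with $Y_k=\av{\xi_k^2gg^T}$. The tame matrix $B_0=T^{-T}(E_{kk}/\alpha_k^2-E_{ll}/\alpha_l^2)T^{-1}$ satisfies $g_n^TB_0g_n=\xi_{kn}^2-\xi_{ln}^2$. Therefore
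\[
\tr\big((Y_k-Y_l)B_0\big)=\av{(\xi_k^2-\xi_l^2)^2}\ge\av{(\xi_k-\xi_l)^4}\ge\av{(\xi_k-\xi_l)^2}^2\ge\gamma^2/\alpha_k^4.
\]
The first inequality uses nonnegativity and the last uses (R2). The claim follows.

Given the data, $\lambda_k-\lambda_l$ is normal with standard deviation $\|Y_k-Y_l\|_{\rm F}$. By a union bound, with probability at least $1-\eta/4$, the matrix $C$ is tame and $|\lambda_k-\lambda_l|\ge\Delta$ for all $k\ne l$, where $\Delta\le1$ and $1/\Delta$ is tame.

\emph{Step 5: the projectors.} The resolvent $(zI-A)^{-1}=\sum_k\Pi_k/(z-\lambda_k)$ has norm $O(1/\min_k|z-\lambda_k|)$. By a Neumann series, every eigenvalue of $\hat A$ is within $O(\varepsilon)$ of some $\lambda_k$. The resolvents of $A$ and $\hat A$ also differ by $O(\varepsilon)$ on the circles $|z-\lambda_k|=\Delta/2$.

Integrating over these circles gives real spectral projectors $\hat\Pi_k=\Pi_k+O(\varepsilon)$ of $\hat A$. Their traces are integers, so their ranks are the $r_k$. Since $O(\varepsilon)<\tau/2$ and $\tau<\Delta/2$, the groups formed by the algorithm are exactly the eigenvalues inside these circles. Thus $K$ and the ranks are found.

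\emph{Step 6: the error bounds.} By~\eqref{eq:U}, $F^{-1/2}\|\hat U\hat\Pi_k-U\Pi_k\|_{\rm F}=O(\varepsilon)$. The matrix $F^{-1/2}U\Pi_k=F^{-1/2}WD_kT^{-1}$ has the same range as $M_k$, and its $r_k$th singular value has a tame inverse. So every unit vector of $\range(M_k)$ is within $O(\varepsilon)$ of $\range(\hat U\hat\Pi_k)$, which has dimension at most $r_k$. This proves~\eqref{eq:b1}.

Next, \eqref{eq:L} gives
\[
y_{2n}-g_n=TA_2^+(x_{2n}-\E x_{2n})+O(\varepsilon\|x_{2n}\|).
\]
The covariance matrix of $x_{2n}$ has at most $2q+1$ nonzero entries per row, each $O(1/F)$. As $A_2^+$ is deterministic, tame and of rank $R$, we get $\E\|A_2^+(x_{2n}-\E x_{2n})\|^2=O(1/F)$. Also $\E\|x_{2n}\|^2=O(1)$. By Markov's inequality, outside a further event of probability $\eta/4$,
\[
\av{\|y_2-g\|^2}=O(F^{-1}+\varepsilon^2).
\]
The Frobenius norm is submultiplicative, and taking positive parts cannot increase the distance to $M_k\ge0$. This proves~\eqref{eq:b2}.

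Finally, let $\delta_{fn}=\sum_l|\hat M_l(f,n)-M_l(f,n)|$. If $M_{fn}=0$, then $X_{fn}=0$. Otherwise the estimated and oracle masks differ by at most $\min(1,2\delta_{fn}/M_{fn})$, so
\[
|\hat S_k(f,n)-S_k^{\rm or}(f,n)|^2\le2\delta_{fn}P_{fn}/M_{fn}.
\]
By~\eqref{eq:Q}, $\E(P_{fn}/M_{fn})^2\le2+\max_k|\kappa_k|$. Outside a last event of probability $\eta/4$, the sum of these squares is therefore $O(FN)$. The Cauchy-Schwarz inequality and~\eqref{eq:b2} give~\eqref{eq:b3}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this proof, all constants are absolute.

\emph{Part (i).} We use two standard facts~\cite[Lemma~2.9 and Theorem~2.5]{Tsy}. First, for $m\ge8$, the cube $\{0,1\}^m$ contains $J+1$ words at mutual Hamming distance at least $m/8$, with $J\ge2^{m/8}$. Second, suppose that $J+1\ge3$ parameters are at mutual distance at least $2d$, and that the Kullback-Leibler divergences between their laws are at most a small enough constant times $\log J$. Then every estimator errs by at least $d$ with probability at least $1/3$ for one of them.

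Take one source with the law of $(\zeta+\exp(i\theta))/\sqrt2$, where $\zeta$ is standard complex Gaussian and $\theta$ is an independent uniform phase. Its kurtosis is $-1/4$. Given $\theta$, the entry $X_{fn}$ is Gaussian with mean $\sqrt{M_{fn}/2}\exp(i\theta)$ and variance $M_{fn}/2$. For $M_{fn},M'_{fn}\in[1,2]$, the divergence between the two conditional laws is at most a constant times $(M_{fn}-M'_{fn})^2$. Averaging over $\theta$ does not increase it.

Take the words $\sigma$ for $m=\lfloor F/2\rfloor$, padded with zeros to length $F$. Let $w^\sigma=e+t\sigma$ and $M^\sigma=w^\sigma e^T$, where $t=c_1N^{-1/2}$. These models are $\gamma_0$-regular. Their divergences are at most a constant times $c_1^2F$, which is small compared with $\log J$ if $c_1$ is small. Their mutual distances in the norm of~\eqref{eq:b2} are of order $t$.

Two of the vectors, $w$ and $w'$, both equal $1$ on at least $F/2$ coordinates. For every scalar $a$, this gives $\|w-aw'\|\ge|1-a|\sqrt{F/2}$, and hence $\|w-w'\|\le4\|w-aw'\|$. So their angle is also at least of order $t$. This proves both lower bounds of order $N^{-1/2}$. Exchanging rows and columns gives the bound of order $F^{-1/2}$ for the spectrogram.

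\emph{Part (ii).} We match moments with Chebyshev polynomials, a device used for instance in~\cite{WY}. Logarithmic rates for locating the endpoint of a distribution under additive noise appear in~\cite{GT}. Put
\[
m=\lceil\log_2N\rceil,\qquad b=\tfrac14\min\big(1,\sqrt{m/F}\big),\qquad\epsilon=\frac{b}{4m^2+1}.
\]
Then $\epsilon$ is at least a constant times $m^{-3/2}(F+m)^{-1/2}$.

Let $v_f\in\{-1,0,1\}$ be congruent to $f$ modulo $3$, and let $w(x)=e+xv/2$. We compare the dictionaries $[w(0),w(1)]$ and $[w(\epsilon),w(1)]$. The vector $w(0)$ makes an angle of order at least $\epsilon$ with both $w(\epsilon)$ and $w(1)$. It suffices to show that the two dictionaries cannot be reliably told apart.

Let $t_0,\dots,t_m$ be the extremal points of the Chebyshev polynomial $\mathsf{T}_m$, transported to $[\epsilon,b]$. Lagrange interpolation gives weights $\omega_i$ such that $p(0)=\sum_i\omega_ip(t_i)$ for all polynomials of degree at most $m$. These weights sum to $1$ and alternate in sign. Applying the formula to the transported Chebyshev polynomial gives
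\[
\sum_i|\omega_i|=\mathsf{T}_m\Big(\frac{b+\epsilon}{b-\epsilon}\Big)=\mathsf{T}_m\Big(1+\frac1{2m^2}\Big)\le\mathsf{T}_m\big(\cosh(1/m)\big)=\cosh1<2.
\]
Let $\omega_i^\pm=\max(\pm\omega_i,0)$, $s=\sum_i\omega_i^+\in[1,3/2]$ and $\rho=\delta_\epsilon+\delta_{1/2}+\delta_1$. Define the probability measures
\[
\nu_0=\frac{\delta_0+\sum_i\omega_i^-\delta_{t_i}+\rho}{s+3},\qquad
\nu_1=\frac{\sum_i\omega_i^+\delta_{t_i}+\rho}{s+3}.
\]
Their difference is supported on $[0,b]$, has total mass at most $3/4$ in absolute value, and annihilates the polynomials of degree at most $m$.

Under hypothesis $\ell\in\{0,1\}$, use the dictionary $[w(\ell\epsilon),w(1)]$. Draw $x_1,\dots,x_N$ independently from $\nu_\ell$, and let $h_n$ be the barycentric coordinates of $x_n$ in $[\ell\epsilon,1]$. Then $h_n\ge0$ and $M(:,n)=w(x_n)$.

Each of the points $\ell\epsilon$, $1/2$ and $1$ has mass at least $2/9$. For $N\ge N_0$, with probability at least $15/16$, each occurs in at least $N/5$ frames. On this event, the $h_n$ contain three well-separated directions of $\R^2$ in constant proportions. The same holds for the rows of $W$ within each $\cF_a$. A binary quadratic form is determined by its values on three distinct directions. Hence the model has all the properties stated in the theorem.

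For Gaussian sources, the phases of $X$ are uniform and independent of $P$, so they carry no information. Given $x_n=x$, the column $P(:,n)$ has the density
\[
p_x(z)=\prod_fw_f(x)^{-1}\exp\big(-z_f/w_f(x)\big),\qquad z\in\R_+^F.
\]
This is analytic in $x$ for $|x|<2$. For complex $|x|\le1$, we have $\operatorname{Re}w_f(x)\ge1/2$ and $|\operatorname{Im}w_f(x)|\le|x|/2$. Therefore
\[
\int|p_x(z)|\,dz=\prod_f\frac{|w_f(x)|}{\operatorname{Re}w_f(x)}\le\exp(F|x|^2/2).
\]
Write $p_x=\sum_ja_jx^j$. Cauchy's formula on the circle $|x|=4b$ gives $\|a_j\|_{L^1}\le\exp(8Fb^2)(4b)^{-j}\le\exp(m/2)(4b)^{-j}$. For $x\in[0,b]$, the terms with $j>m$ thus have total $L^1$ norm at most $\exp(m/2)4^{-m}/3\le2^{-m}/3$.

The total variation distance between the two laws of one frame is consequently at most $\frac12\cdot\frac34\cdot2^{-m}/3\le1/(8N)$. For $N$ independent frames, it is at most $1/8$. Any test then errs with probability at least $7/16$ under one of the hypotheses.

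Apply this to the test that selects the dictionary closer to the estimate. Discarding the event of probability $1/16$ on which the activations lack the stated properties leaves probability at least $3/8$. Hence, for some fixed activations with these properties, the angular error is at least a constant times $\epsilon$ with probability at least $1/3$. \qed

\end{document}
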